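# Error Curves of Polyhedral Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z_h$ be the global minimum of the Astorino–Gaudioso error function for separating two finite point sets by a convex polyhedron defined by $h$ hyperplanes. We determine all the sequences $z_1,z_2,\dots$ that can occur when the dimension is unrestricted. They are the nonincreasing, eventually constant sequences in $[0,2]$ such that $z_h-z_H\le 2(H-h+1)/H$ for $h<H$, with one further requirement: if $z_1=2>z_2$, the inequalities with $h=2$ must be strict. Each of these sequences can be approximated arbitrarily well in $\mathbb R^3$. The corresponding statement is false in the plane, and no fixed dimension realizes all of them exactly.

**Key Words.** Classification, polyhedral separability, error function, number of hyperplanes, null solution.

## 1. Introduction

Polyhedral separation discriminates between two nonempty disjoint finite sets $\mathscr A,\mathscr B\subset\mathbb R^n$, of $m$ and $k$ points, by enclosing $\mathscr A$ in an intersection of $h$ half-spaces which excludes $\mathscr B$. Its complexity was studied by Megiddo (Ref. 1). To deal with sets that cannot be separated exactly, Astorino and Gaudioso (Ref. 2) introduced the error function

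$$z=\frac1m\sum_{a\in\mathscr A}\Big[\max_{1\le j\le h}(a^Tv^{(j)}-\gamma_j+1)\Big]_+ +\frac1k\sum_{b\in\mathscr B}\Big[\min_{1\le j\le h}(-b^Tv^{(j)}+\gamma_j+1)\Big]_+ .\tag{1}$$

For $h=1$, this is the objective of Bennett and Mangasarian (Ref. 3). Later work has provided other algorithms for minimizing (1), such as DC programming (Ref. 4), as well as related models (Refs. 5–6).

The number $h$ has to be supplied by the user, and the examples of Ref. 2 show that it matters. In one of them, the two sets have the same barycenter, so that one hyperplane does no better than the null solution $v=0$, while four hyperplanes give zero error. This suggests asking how the minimum $z_h$ of (1) can depend on $h$. How much can one more hyperplane gain? If several consecutive hyperplanes gain nothing, what can be said about the following ones?

Questions of this type have been studied in other fields. By Bernstein's lethargy theorem, any nonincreasing null sequence is the sequence of best polynomial approximation errors of some continuous function (Ref. 7). Arbitrarily slow decay also occurs for neural networks (Ref. 8). Greenbaum, Pták, and Strakoš showed that any nonincreasing convergence curve is possible for GMRES (Ref. 9).

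For the function (1), the closest results known to us concern its two extreme values. The case $z_h=0$ is characterized in Ref. 2, and $z_1=2$ holds exactly when the barycenters coincide (Ref. 3). More generally, $z_h=2$ amounts to a comparison of the two sets by maxima of $h$ affine functions, of the type introduced by Blackwell (Ref. 10). We know of no earlier description of the whole sequence.

The objective of this paper is to give such a description. In contrast with the results of Refs. 7 and 9, monotonicity is not the only restriction. An elementary averaging argument gives

$$z_h-z_H\le 2(H-h+1)/H,\qquad h<H.$$

Our main result is that, when the dimension is unrestricted, these inequalities are the only further restrictions on a nonincreasing, eventually constant sequence in $[0,2]$, apart from one family of boundary cases caused by coinciding barycenters. We also prove that three is the smallest dimension in which all the possible sequences can be approximated.

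The paper is organized as follows. Section 2 derives the necessary conditions, and Section 3 proves that they are sufficient. Section 4 is devoted to the role of the dimension. Some consequences are given in Section 5.

We use the following notations. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. Averages over $\mathscr A$ and $\mathscr B$ are denoted by $E_A$ and $E_B$, and $P$ is the uniform probability on $\mathscr B$. The class of maxima of $h$ affine functions, not necessarily distinct, is denoted by $\mathscr G_h$. These affine functions are called the pieces of their maximum.

## 2. Error Curves

Put $g(x)=\frac12[1+\max_j(x^Tv^{(j)}-\gamma_j)]$. Then $g$ ranges over $\mathscr G_h$, and (1) equals $2F(g)$, where

$$F(g)\triangleq E_A\,g_++E_B(1-g)_+ .$$

The minimum of $F$ on $\mathscr G_h$ is attained. Indeed, assigning the points of $\mathscr B$ to the pieces in all possible ways reduces the problem to finitely many feasible and bounded linear programs.

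**Definition 2.1.** The error curve of $(\mathscr A,\mathscr B)$ is the sequence

$$f_h\triangleq\min_{g\in\mathscr G_h}F(g)=z_h/2,\qquad h=1,2,\dots$$

The best constant function has error 1. Thus, a null solution is optimal for $h$ hyperplanes if and only if $f_h=1$.

**Proposition 2.1.** We have $1\ge f_1\ge f_2\ge\dots\ge0$, and $f_h=f_k$ for $h\ge k$. Moreover, for $h<H$, there is a function $g$, equal to the maximum of $0$ and $h-1$ affine functions, such that

$$f_h\le F(g)\le f_H+(H-h+1)/H .$$

**Proof.** Monotonicity is clear. Keeping one active piece for each point of $\mathscr B$ does not increase $F$, so that $k$ pieces always suffice.

For the last assertion, we use the averaging argument familiar from maximum coverage problems. Let $g^*$ be optimal in $\mathscr G_H$. Let $g$ be the maximum of $0$ and $h-1$ of its pieces, chosen uniformly at random. Then $g_+\le g^*_+$. A piece active at a given $b\in\mathscr B$ is chosen with probability $(h-1)/H$, and in that case the error at $b$ does not increase. In any case, the error at $b$ is at most 1. Hence, the expectation of $F(g)$ is at most $f_H+1-(h-1)/H$. □

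**Proposition 2.2.**

(i) (Ref. 3) $f_1=1$ if and only if $\mathscr A$ and $\mathscr B$ have the same barycenter.

(ii) If $f_1=1>f_2$, then $f_2-f_H<(H-1)/H$ for all $H\ge3$.

**Proof.** (i) For affine $\ell$, we have $F(\ell)\ge1+E_A\ell-E_B\ell$, with equality when $\ell$ is close to the constant $1/2$. The assertion follows.

(ii) By Proposition 2.1, there is an affine $\ell$ with $F(\ell_+)\le f_H+(H-1)/H$. It suffices to show that $f_2<F(\ell_+)$, and we may assume $F(\ell_+)<1$. Consider

$$g=\max\{\ell,-\epsilon\ell\}=\ell_++\epsilon\ell_-\in\mathscr G_2,$$

where $\epsilon>0$ is so small that $\epsilon\ell_-\le1$ on $\mathscr B$. Since $E_A\ell=E_B\ell$,

$$F(g)-F(\ell_+)=\epsilon(E_A\ell_--E_B\ell_-)=\epsilon(E_A\ell_+-E_B\ell_+)\le\epsilon[F(\ell_+)-1]<0.\qquad\square$$

**Definition 2.2.** An eventually constant sequence $1\ge c_1\ge c_2\ge\dots\ge0$ is admissible if $c_h-c_H\le(H-h+1)/H$ for all $h<H$, that is, if

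$$(h-1)/H\le(1-c_h)+c_H,\qquad h<H.\tag{2}$$

An admissible sequence is exceptional if $c_1=1>c_2$ and equality holds in (2) for $h=2$ and some $H\ge3$.

Constant sequences in $[0,1]$ are admissible, and so is the termwise minimum of two admissible sequences. For $0\le y\le1$, a direct check shows that the following sequence is admissible as well:

$$C^{H,y}_h\triangleq\begin{cases}\min\{1,\;y+1-(h-1)/H\},&h<H,\\ y,&h\ge H.\end{cases}$$

**Remark 2.1.** In our constructions, $\mathscr A$ is first defined as a list with repetitions. The copies of a point are then replaced by distinct points having it as their barycenter. Since $g_+$ is convex, this cannot decrease $F(g)$. Thus, lower bounds may be proved for the list.

## 3. Characterization of the Error Curves

**Theorem 3.1.** A sequence $(c_h)$ is the error curve of two nonempty disjoint finite sets, in some dimension, if and only if it is admissible and not exceptional. If it is constant from the index $N\ge2$ on, dimension $N(N+1)/2+1$ suffices.

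Necessity follows from Propositions 2.1 and 2.2. In the rest of this section, $(c_h)$ is admissible, not exceptional, and constant from $N\ge2$ on. We put $u_h=1-c_h$.

The construction provides, for each $H$, a solution with $H$ pieces and error $c_H$, and each piece serves a fraction $1/H$ of $\mathscr B$. The main task is to prove that nothing is gained by mixing or perturbing these solutions.

### 3.1. The Set $\mathscr B$

We distinguish two cases:

- Case I, $c_1<1$. We use the blocks $H=1,\dots,N$ and put $\Delta=N$.
- Case II, $c_1=1$. We use the blocks $H=2,\dots,N$ and put $\Delta=0$.

Block $H$ consists of the coordinates $x_{H1},\dots,x_{HH}$. The total number of coordinates is denoted by $D$.

In Case II, define for $h\ge2$

$$\kappa_h\triangleq\max_{2\le H\le N}\Big[\frac{\min\{h,H\}}{2H}-c_H\Big]_+ .$$

Each expression in brackets is at most $u_h$, with strict inequality if $u_h>0$. For $H\le h$, this follows from $c_H\ge c_h$. For $H>h\ge3$, it follows from (2) and $h/2<h-1$. For $H>h=2$, it follows from (2) and the fact that the sequence is not exceptional.

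Neither $\kappa_h$ nor $u_h$ changes for $h\ge N$. Hence, we can fix $M\ge2N$ such that

$$M\kappa_h\le(M-N)u_h,\qquad\forall h\ge2.\tag{3}$$

In Case I, we take $M=2N$.

Let $\mathscr B\subset\mathbb R^D$ consist of all the vectors which have, in each block, one entry equal to 1 and all other entries equal to $-M$. We call $\{b:b_{Hj}=1\}$ a cell of block $H$. Such a cell has probability $1/H$, and different blocks are independent.

Let $\mu\in\mathbb R^D$ be nonnegative, let $\mu^*$ be a largest entry of $\mu$, and let $S$ be the corresponding cell. Each $b\in\mathscr B$ has at most $N$ positive entries, so that

$$\mu^Tb\le N\mu^*\quad\text{on }\mathscr B,\qquad \mu^Tb\le-(M-N)\mu^*\quad\text{on }\mathscr B\setminus S.\tag{4}$$

**Lemma 3.1.** Let $\rho_1,\dots,\rho_N\ge0$, with $\rho_1=0$ in Case II. Let $\mu^1,\dots,\mu^h$ be nonnegative vectors, each having sum at most $\rho_H$ on block $H$. Put

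$$\psi(b)=\max_i(\mu^i)^Tb,\qquad\sigma_0=0,\qquad\sigma_H=\rho_1+\dots+\rho_H.$$

Define $\bar c(t)=c_H$ for $\sigma_{H-1}\le t<\sigma_H$, and $\bar c(t)=0$ outside $[0,\sigma_N)$. Then:

(i) For $\sigma_{H-1}\le t<\sigma_H$, each set $\{b:(\mu^i)^Tb>t\}$ is contained in one cell of a block $H'\ge H$. For $t\ge\sigma_N$, these sets are empty.

(ii) For every real $r$,

$$E_B\min\{\psi,r\}\le u_hr+\int_{-\infty}^r\bar c(t)\,dt .$$

**Proof.** (i) Block $H$ contributes at most $\rho_H$ to $(\mu^i)^Tb$, which gives the second assertion. If $(\mu^i)^Tb>\sigma_{H-1}$, the blocks $H,\dots,N$ make a positive total contribution. Now apply (4) to the restriction of $\mu^i$ to these blocks.

(ii) For $r\le0$, the left side is at most $r\le u_hr$. For $r>0$, we have

$$E_B\min\{\psi,r\}=\int_0^rP(\psi>t)\,dt-\int_{-\infty}^0P(\psi\le t)\,dt.\tag{5}$$

If $0\le t<\sigma_{\min\{h,N\}}$, then $u_h+\bar c(t)\ge1$. If $t\ge\sigma_N$, then $P(\psi>t)=0$. This proves (ii) when $h\ge N$ or $r\le\sigma_h$.

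Suppose now that $h<N$ and $r>\sigma_h$. Let $\eta_i$ be a largest entry of $\mu^i$ in the blocks $h+1,\dots,N$, let $S_i$ be its cell, and put $\eta=\min_i\eta_i$.

By (4), one of the functions $(\mu^i)^Tb$ never exceeds $\sigma_h+N\eta$. For $\sigma_{H-1}\le t<\sigma_H$ with $H>h$, part (i) therefore gives $P(\psi>t)\le(h-1)/H$ if $t\ge\sigma_h+N\eta$, and $P(\psi>t)\le h/H$ otherwise. By (2), for $t\ge\sigma_h$, the integrand $P(\psi>t)$ can exceed $u_h+\bar c(t)$ only on an interval of length $N\eta$, and by at most $1/(h+1)$.

On the other hand, the complement of $S_1\cup\dots\cup S_h$ has probability at least $1/(h+1)$. On it, (4) gives $\psi\le\sigma_h-(M-N)\eta$. Thus,

$$P(\psi\le t)\ge1/(h+1),\qquad\text{for }\sigma_h-(M-N)\eta\le t<\sigma_h.$$

Whether these levels are positive or negative, they lower the estimate of (5) by at least $(M-N)\eta/(h+1)$. Since $M\ge2N$, this compensates for the excess $N\eta/(h+1)$. □

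### 3.2. The Set $\mathscr A$

Let $e_{Hj}$ be the unit vectors, and let $p_H=\sum_je_{Hj}$. The mean of $b_{Hj}$ on $\mathscr B$ is

$$\bar b_H=[1-M(H-1)]/H.$$

Give the direction $p_H$ the weight $c_H$, and give each direction $-e_{Hj}$ the weight

$$W_H\triangleq c_H+\Delta-\bar b_H\ge0 .$$

Choose $s\ge2DM$, requiring also $s\ge2ND/u_1$ in Case I. Choose an integer $m$, larger than the number of directions, such that $mw\ge s$ for every positive weight $w$.

The list $\mathscr A$ contains the point $mwq$ for each direction $q$ of weight $w$, and is completed to $m$ points by copies of the origin. Only the origin can be repeated. We spread its copies along one additional coordinate axis, as in Remark 2.1. The resulting sets are disjoint, because every point of $\mathscr B$ has entries of both signs among its first $D$ coordinates and no point of $\mathscr A$ does.

### 3.3. Proof of Sufficiency

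**Upper Bound.** The function $g=\max_jx_{Hj}$ equals 1 on $\mathscr B$. On $\mathscr A$, its positive part equals $mc_H$ at $mc_Hp_H$ and vanishes at the other points. Hence, $f_H\le c_H$ for every block $H$. It follows that $f_h\le c_h$ for all $h$.

**Lower Bound.** We work with the list in $\mathbb R^D$. Let $g=\max\{\ell_1,\dots,\ell_h\}$, $G=g_+$, and $T=G(0)$. Define

$$d_H=\frac{G(sp_H)-T}{s},\qquad d_{Hj}=\frac{G(-se_{Hj})-T}{s},\qquad\rho_H=d_H+\sum_jd_{Hj}.$$

The origin is the barycenter of $sp_H,-se_{H1},\dots,-se_{HH}$, so that $\rho_H\ge0$. In Case II, put $\rho_1=0$. Define also

$$L(b)=T-\sum_{H,j}d_{Hj}b_{Hj},\qquad Q=\sum_Hc_H\rho_H=\int_{-\infty}^{\infty}\bar c(t)\,dt .$$

Difference quotients of a convex function are nondecreasing. Therefore,

$$E_AG\ge T+\sum_Hc_Hd_H+\sum_{H,j}W_Hd_{Hj}=E_BL+Q+\Delta\sum_{H,j}d_{Hj}.\tag{6}$$

Next, we bound $g$ on $\mathscr B$. Write $\ell_i(x)=T-s\delta_i+(\lambda^i)^Tx$, where $\delta_i\ge0$, and put

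$$\nu^i_{Hj}=\lambda^i_{Hj}+d_{Hj}+\delta_i.$$

The inequality $\ell_i\le G$ at $-se_{Hj}$ and at $sp_H$ gives

$$\nu^i\ge0,\qquad\sum_j\nu^i_{Hj}\le\rho_H+(H+1)\delta_i .$$

Decrease the entries of $\nu^i$, by a total of at most $\sum_H(H+1)\delta_i\le2D\delta_i$, to obtain a vector $\mu^i$ as in Lemma 3.1. Since $-M\le b_{Hj}\le1$,

$$\ell_i(b)\le L(b)+(\mu^i)^Tb+\delta_i(2D+DM-s)\le L(b)+\psi(b).$$

Combining this with (6) and the identity $L+(1-L-\psi)_+=1-\min\{\psi,1-L\}$, we obtain

$$F(g)\ge1+Q+\Delta\sum_{H,j}d_{Hj}-E_B\min\{\psi,1-L\}.\tag{7}$$

The vector $d'$ with entries $d_{Hj}+T/s=G(-se_{Hj})/s$ is nonnegative. Let $\theta$ be a largest entry of $d'$, and let $S$ be its cell. We have $\sum d_{Hj}\ge\theta-DT/s$. Moreover, $s\ge2DM$ gives $L(b)\ge T/2-(d')^Tb$. By (4),

$$1-L\le1-T/2+N\theta\quad\text{on }\mathscr B,\qquad1-L\le1-(M-N)\theta\quad\text{on }\mathscr B\setminus S.\tag{8}$$

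*Case I.* Apply Lemma 3.1(ii) with $r=1-T/2+N\theta$. From (7) and (8),

$$F(g)\ge c_h+(1-u_h)N\theta+T(u_h/2-ND/s)\ge c_h,$$

because $u_h\ge u_1\ge2ND/s$.

*Case II.* The mean of $x_{Hj}$ on $\mathscr A$ is $c_H-W_H=\bar b_H$. Thus, $f_1=1$ by Proposition 2.2(i).

Let $h\ge2$. For $\sigma_{H-1}\le t<\sigma_H$, we claim that

$$P(S\cap\{\psi>t\})\le\min\{h,H\}/(2H).$$

If $S$ belongs to a block $H'\ge H$, this follows from $P(S)\le1/H$. Otherwise, $S$ is independent of the union of at most $h$ cells which covers $\{\psi>t\}$ by Lemma 3.1(i), and $P(S)\le1/2$. This proves the claim. Consequently,

$$P(S\cap\{\psi>t\})\le\bar c(t)+\kappa_h,\qquad\forall t\ge0.$$

Put $r=1-(M-N)\theta$. By (8),

$$J\triangleq E_B\min\{\psi,1-L\}\le E_B\min\{\psi,r\}+\int_r^{1+N\theta}P(S\cap\{\psi>t\})\,dt .$$

If $r\ge0$, Lemma 3.1(ii) and (3) give

$$J\le Q+u_hr+\kappa_hM\theta\le Q+u_h .$$

If $r<0$, the first term is at most $r$, and the integrand is at most $1/2$ for $t<0$. Hence,

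$$J\le Q+\frac r2+\kappa_h(1+N\theta)=Q+\frac{\kappa_hM}{M-N}+|r|\Big(\frac{\kappa_hN}{M-N}-\frac12\Big)\le Q+u_h,$$

where we have used (3), $\kappa_h\le1/2$, and $M\ge2N$. In both situations, (7) yields $F(g)\ge c_h$. This completes the proof of Theorem 3.1. □

## 4. Role of the Dimension

Adding zero coordinates does not change an error curve. Thus, the family of error curves in $\mathbb R^n$ grows with $n$.

### 4.1. Approximation in Dimension Three

**Theorem 4.1.** Let $(c_h)$ be admissible, possibly exceptional, and let $0<\epsilon<1$. There exist $\mathscr A,\mathscr B\subset\mathbb R^3$ such that $|f_h-c_h|\le3\epsilon$ for all $h$, and $f_h=0$ whenever $c_h=0$.

**Proof.** Let the sequence be constant from $N$ on. Put $k=N!$, $n_H=k/H$, and $K=(2k+2)/\epsilon$. The set $\mathscr B$ consists of the points

$$b_r=(K^{4r},K^{-4r},0),\qquad r=1,\dots,k.$$

With $c_0=1$, define points $a_H$ and weights $w_H$ by

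$$a_H=(0,0,2K^{2n_H-1}),\quad w_H=c_{H-1}-c_H\quad(1\le H\le N),\qquad a_{N+1}=0,\quad w_{N+1}=c_N .$$

Then $\sum_{H'>H}w_{H'}=c_H$ for $0\le H\le N$.

For each $H\le N$, divide $\{1,\dots,k\}$ into $H$ intervals of $n_H$ indices. To each such interval $[p,q]$, associate the function

$$\ell(x)=1-\alpha x_1-\beta x_2-\sqrt{\alpha\beta}\,x_3,\qquad\alpha=K^{-4q-1},\quad\beta=K^{4p-1}.\tag{9}$$

It satisfies $\ell(b_r)\ge1-2/K$ for $p\le r\le q$. Since $\sqrt{\alpha\beta}=K^{1-2n_H}$, it also satisfies $\ell(a_{H'})\le-1$ for $H'\le H$, and $\ell(a_{H'})\le1$ for all $H'$.

Now, consider the following finitely many pairs $(x,y)$:

(a) $x=a_{N+1}$ and $y=b_r$, for all $r$;

(b) $x=a_H$ and $y=(1-2/K)b_r+(b_p+b_q)/K$, for all $H\le N$ and all indices $p,q,r$ with $q-p\ge n_H$.

Every function (9) satisfies $\ell(y)<\ell(x)$ for every pair. This is clear for (a). For (b), the inequality of the arithmetic and geometric means gives

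$$\ell(y)<1-(\alpha K^{4q}+\beta K^{-4p})/K\le1-2\sqrt{\alpha\beta}\,K^{2(q-p)-1}\le\ell(a_H).$$

The list $\mathscr A$ has $m$ points. It contains the point $x+\Lambda(y-x)$ for each pair, and $m_H$ copies of each $a_H$. For $m$ large, we can arrange that $m_H\ge(1-\epsilon)mw_H$ for all $H$ and that $m_H\le mw_H$ for $H\ge2$. We then take $\Lambda\ge m/\epsilon$ so large that all the functions (9) are negative at all the points $x+\Lambda(y-x)$.

**Upper Bound.** Take the maximum of the $H$ functions (9) associated with $H$, and divide it by $1-2/K$. Its error is at most $c_H/(1-2/K)\le(1+\epsilon)c_H$. If $c_H=0$, it is strictly negative on $\mathscr A$. Hence, the repeated points can be separated as in Remark 2.1, by displacements small enough to keep the sets disjoint and to preserve the upper bounds asserted in the theorem.

**Lower Bound.** Let $g\in\mathscr G_h$ with $F(g)\le1$, and put $G=g_+$. Then $g\le m$ on $\mathscr A$ and $g\ge-k$ on $\mathscr B$. For each pair, $y$ is a convex combination of $x$ and a point of $\mathscr A$, the latter with coefficient $1/\Lambda$. Thus, every piece $\ell$ of $g$ satisfies $\ell(y)\le G(x)+\epsilon$.

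For $1\le H\le N$, call a piece $H$-wide if $\ell\ge-k$ at more than $n_H$ points of $\mathscr B$. Two of these points have indices with $q-p\ge n_H$. The pairs (b) then give

$$(1-2/K)\ell(b_r)\le G(a_H)+\epsilon+2k/K,\qquad\forall r,$$

and therefore

$$\min\{\ell,1\}\le G(a_H)+2\epsilon\qquad\text{on }\mathscr B.\tag{10}$$

By the pairs (a), every piece satisfies (10) with $H=N+1$.

Fix $t$ with $2\epsilon<t<1$. Let $\omega(t)$ be the total weight $w_H$ of the points $a_H$ at which $G>t-2\epsilon$. We claim that

$$P(g>t)\le1-c_h+\omega(t).\tag{11}$$

Let $H$ be the largest index with $G(a_H)\le t-2\epsilon$, and put $H=0$ if there is none. If $H=N+1$, the left side vanishes by (10). Otherwise, $\omega(t)\ge c_H$, which proves (11) when $H\le h$.

Suppose that $h<H\le N$. The $h$ sets $\{\ell\ge-k\}$ cover $\mathscr B$, so that some piece is $H$-wide. By (10), no $H$-wide piece exceeds $t$ on $\mathscr B$. Each of the remaining pieces, at most $h-1$ in number, exceeds $t$ at no more than $n_H$ points. Thus, $P(g>t)\le(h-1)/H$, and (11) follows from (2).

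Integrating over $t$, we get

$$E_B\min\{G,1\}\le2\epsilon+1-c_h+\sum_Hw_HG(a_H).$$

Consequently,

$$F(g)\ge(1-\epsilon)\Big[\sum_Hw_HG(a_H)+1-E_B\min\{G,1\}\Big]\ge c_h-3\epsilon.\qquad\square$$

### 4.2. Obstructions in Low Dimension

Both obstructions come from the structure of the sets for which (2) is almost an equality, with $h=2$ and $f_2$ close to 1.

**Lemma 4.1.** Let $H\ge3$ and $\eta\ge0$. Suppose that $f_2\ge1-\eta$ and $f_H\le1/H+\eta$. Then every affine function $\ell$ satisfies

$$E_B\min\{\ell_+,1\}\le E_A\ell_++\eta.\tag{12}$$

Moreover, let $g=\max\{\ell_1,\dots,\ell_H\}$ be optimal in $\mathscr G_H$, and put $G=g_+$ and $\phi_j=\min\{(\ell_j)_+,2\}$. Then:

(i) $E_B[1-\min\{G,1\}]\le3H\eta/(H-1)$;

(ii) $E_B[\sum_j\phi_j-\min\{G,1\}]\le3H\eta$;

(iii) $E_A[HG-\sum_j(\ell_j)_+]\le3H\eta$;

(iv) $E_B\phi_j\le1/H+3\eta$ for all $j$, and $E_AG\ge E_B\min\{G,1\}/H-2\eta$.

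**Proof.** Inequality (12) restates $F(\ell_+)\ge1-\eta$. Applied to $\ell_j/2$, it gives $E_B\phi_j\le E_A(\ell_j)_++2\eta$. Put $\alpha=E_AG$ and $\beta=E_B\min\{G,1\}$. Then $\alpha+1-\beta\le1/H+\eta$, and so

$$\beta\le\sum_jE_B\phi_j\le\sum_jE_A(\ell_j)_++2H\eta\le H\alpha+2H\eta\le\beta-(H-1)(1-\beta)+3H\eta .$$

Comparing the two ends gives (i). It also shows that no step of the chain has a gap larger than $3H\eta$, which gives (ii) and (iii). Part (iv) follows from $\alpha\le1/H+\eta$ and $\beta\le H\alpha+2H\eta$. □

**Theorem 4.2.** Let $\eta=10^{-5}$. No two sets in $\mathbb R^2$ satisfy

$$f_2\ge1-\eta,\qquad f_4\le1/4+\eta,\qquad\min_hf_h\le\eta.\tag{13}$$

Consequently, there is an error curve that is not a uniform limit of planar error curves.

**Proof.** Suppose that (13) holds. We use Lemma 4.1 with $H=4$, and we fix a maximum $g'$ of affine functions with $F(g')\le\eta$. For $j=1,\dots,4$, let $\mathscr B_j$ be the set of the points $b\in\mathscr B$ such that

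$$|\ell_j(b)-1|\le1/20,\qquad\ell_i(b)\le1/20\quad(i\ne j),\qquad g'(b)\ge1/2 .$$

By the Markov inequality, (i), (ii), and $F(g')\le\eta$, the union of these sets has probability at least $1-80\eta-240\eta-2\eta$. By (iv), each has probability less than $0.264$. Hence, $P(\mathscr B_j)>1/5$ for all $j$.

By (i), (iii), and (iv), the function

$$G-2\Big[4G-\sum_j(\ell_j)_+\Big]-100g'_+$$

has mean at least $1/4-127\eta>1/5$ on $\mathscr A$. Let $a\in\mathscr A$ be a point where it exceeds $1/5$. Both subtracted terms are nonnegative, so that

$$\ell_j(a)>G(a)/2>1/10,\qquad g'(a)<\ell_j(a)/50,\qquad j=1,\dots,4.\tag{14}$$

For each $b\in\mathscr B$, fix a piece $\ell'_b$ of $g'$ active at $b$. By (12), $P(\ell'_b>1/4)\le8\eta$. Draw three independent uniform points from each $\mathscr B_j$. There are 132 ordered pairs of draws, and $132\cdot40\eta<1$. Thus, the twelve points can be chosen so that, for each of them, $\ell'_b$ is at least $1/2$ at $b$ and at most $1/4$ at the other eleven.

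The point $a$ is outside the convex hull of the twelve points. Otherwise, by the Carathéodory theorem, it would be in the convex hull of three of them. These miss some $\mathscr B_j$, and then $\ell_j(a)\le1/20$, contrary to (14).

We can therefore order the twelve points by their direction from $a$, within an angle smaller than $\pi$. Let $p$ and $p'$ be the first and the last. Choose $j$ such that $\mathscr B_j$ contains neither, and let $x,b,x'$ be the three points drawn from $\mathscr B_j$, in order. The ray from $a$ through $b$ meets the segment $[p,p']$ at a point $y$, and meets $[x,x']$ at a point $y'$. Write $\ell'=\ell'_b$ and $\xi=\ell_j(a)$.

We have $\ell_j(y)\le1/20$, whereas $\ell_j>1/20$ on $[a,b]$. Thus, $b\in[a,y]$. Since $\ell'(y)\le1/4$ and $\ell'(b)\ge1/2$, it follows that $\ell'(a)\ge1/2$. By (14), $\xi>50\ell'(a)\ge25$.

Finally, write $b=(1-\lambda)y'+\lambda a$, with $\lambda<1$. Both $\ell_j(b)$ and $\ell_j(y')$ are within $1/20$ of 1, so that

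$$|\lambda|\le\frac{1/10}{\xi-21/20}\le\frac1{5\xi}.$$

Since $\ell'(y')\le1/4$, we obtain

$$\ell'(b)\le\frac{1+|\lambda|}4+\frac{|\lambda|\xi}{50}\le\frac14+\frac1{500}+\frac1{250}<\frac12,$$

which is a contradiction.

For the last assertion, take $N=10^6$ and

$$c_h=\min\{1-1/N,\;C^{4,1/4}_h,\;C^{N,0}_h\}.$$

This sequence is admissible and has $c_1<1$, so that it is an error curve by Theorem 3.1. It satisfies $c_2=1-10^{-6}$, $c_4=1/4$, and $c_N=0$. Any sequence within $9\cdot10^{-6}$ of it satisfies (13). □

**Theorem 4.3.** Let $n\ge1$ and $N=2^{2^n}$. The sequence

$$1,\;1,\;\tfrac13,\;\tfrac14,\;\dots,\;\tfrac1N,\;\tfrac1N,\;\dots$$

is an error curve, but not the error curve of two sets in $\mathbb R^n$.

**Proof.** The sequence satisfies (2), and it is not exceptional because its second term is 1. Hence, it is an error curve.

Suppose that it is realized in $\mathbb R^n$, and apply Lemma 4.1 with $\eta=0$ and $3\le H\le N$. By (i) and (ii), each $b\in\mathscr B$ satisfies $\ell_j(b)=1$ for exactly one $j$. By (iv), $P(\ell_j=1)\le1/H$. Thus, $\mathscr B$ is covered by a family of $H$ hyperplanes, each having probability at most $1/H$.

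Put $H_1=3$ and $H_{i+1}=H_1\cdots H_i+1$. By induction, $H_{i+1}\le2^{2^i}$, so that $H_{n+1}\le N$. Let $\mathscr B^0=\mathscr B$. For $i=1,\dots,n+1$, let $\mathscr B^i$ be a largest intersection of $\mathscr B^{i-1}$ with a hyperplane of the family corresponding to $H_i$. Then

$$P(\mathscr B^i)\ge1/(H_1\cdots H_i).$$

In particular, $P(\mathscr B^{i-1})>1/H_i$, so that the chosen hyperplane does not contain $\mathscr B^{i-1}$. The dimension of the affine hull therefore drops at each of the $n+1$ steps, while all the sets remain nonempty. This is impossible in $\mathbb R^n$. □

## 5. Examples

We return to the original scale $z_h=2f_h$. The existence statements below follow from Theorem 3.1, with the dimension unrestricted.

**Example 5.1. Gain from One Hyperplane.** We always have

$$z_{H-1}-z_H\le4/H,$$

and equality occurs for every $H\ge2$. For $H=2$, use the error curve $C^{2,0}$. For $H\ge3$, use $\min\{1-1/H,C^{H,0}\}$.

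**Example 5.2. Plateaus.** Let $h<H$ and $0\le\zeta<2$. There exist $H$-polyhedrally separable sets, that is, sets with $z_H=0$, such that $z_1=\dots=z_h=\zeta$ if and only if

$$\zeta\le2(H-h+1)/H.$$

For sufficiency, use $\min\{\zeta/2,C^{H,0}\}$. Thus, a plateau of any length, at any level below 2, may be followed by exact separation.

**Example 5.3. Null Solution.** Let $2\le h<H$. If a null solution is optimal for $h$ hyperplanes, then

$$z_H\ge2(h-1)/H.$$

The error curve $C^{H,(h-1)/H}$ shows that this bound is attained. The situation differs from that of $h=1$, where a null solution can be optimal although $z_2=0$.

**Example 5.4. An Exceptional Sequence.** The sequence $z=(2,4/3,0,0,\dots)$ does not occur in any dimension. The sequences $(2-\epsilon,4/3,0,\dots)$ and $(2,4/3-\epsilon,0,\dots)$ both occur for all small $\epsilon>0$. Hence, the set of error curves is not closed.

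## 6. Conclusions

We have characterized the possible dependence of the minimum of (1) on the number of hyperplanes. In unrestricted dimension, the optimal errors for small $h$ constrain those for large $h$ only through monotonicity, the inequalities (2), and the exception caused by coinciding barycenters. Three dimensions suffice to approximate every error curve, and two do not.

The results concern global minima, and the constructions use points at widely different scales. Stronger inequalities may therefore hold under additional assumptions on the data. A complete description of the error curves on the line and in the plane remains open.
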